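# THE EXACT MINIMAX ERROR OF MONOTONE OPERATOR SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a zero of a finite sum of operators in an infinite-dimensional real separable Hilbert space, where each operator is specified by one quadratic inequality, such as monotonicity, strong monotonicity or cocoercivity. For every prescribed sequence of noise-free resolvent and forward evaluations, and under quadratic bounds on the solution, the minimax squared distance to the solution over all randomized algorithms is the value of an explicit semidefinite program. A recursive least-squares iteration attains this value. We evaluate the program for three operators, one of which is strongly monotone and cocoercive. With a fixed step size, the error after $n$ cycles is at least of order $1/n$. The order $1/n^2$ requires $\log^* n+O(1)$ distinct prescribed step sizes, and this many suffice. Under unbiased noise we determine the minimax order for a range of polynomial step sizes and variances. In particular, a small fixed step size attains the optimal order $1/n$ under non-vanishing noise.

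**Key words.** monotone inclusion, operator splitting, forward-Douglas-Rachford, oracle complexity, minimax error, semidefinite programming, step size

**AMS subject classifications.** 47H05, 47J25, 68Q25, 90C22, 90C25

## 1. Introduction.

A splitting method finds a zero of a sum of operators by evaluating them one at a time. For three operators, one of them cocoercive, the standard method is that of Davis and Yin [8]. Under strong monotonicity, a suitable decreasing step-size sequence gives it the squared error $O(1/n^2)$, as in [5] for two operators.

Cevher, Vũ and Yurtsever [4] (see also [19]) allow an unbiased estimate of the cocoercive operator. They prove convergence with a fixed step size when the variances are summable. With decreasing step sizes and cumulative variance $O(n^t)$, they obtain the rate $O(n^{-2}+n^{t-2})$. Their analysis does not say which step-size sequences permit which rates, or how much another method could extract from the same evaluations. This matters because a resolvent often requires a matrix inversion [4, Remark 10], which must be redone when the step size changes.

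Exact answers to such questions are rare. Semidefinite programming gives tight contraction factors for a *given* splitting method [14]. The exact error of the *best* method is known for some single-operator problems [9, 13]. For sums there are lower bounds of the right order [18], and for two operators with free step sizes the optimal leading constant was found recently [6]. We know of no exact result for three or more operators, or for arbitrary step sizes.

We give one formula for all these splitting settings. Our running example is the following.

**Problem 1.** Let $\mu,\beta,R,\Delta$ be strictly positive numbers with $\beta\mu\le 1/2$. Let $A$ and $B$ be maximally monotone operators on $\mathcal H$, and let $Q=\mu\,\mathrm{Id}+C$, where $C\colon\mathcal H\to\mathcal H$ is $\beta$-cocoercive. Suppose that there are $x^*$ and $u^*$ such that

$$u^*\in Bx^*,\qquad -u^*-Qx^*\in Ax^*,\qquad \|x^*\|\le R,\qquad \|u^*\|\le\Delta .$$

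Estimate $x^*$ using $J_{\gamma A}$, $J_{\gamma B}$ and $Q$.

Every $\mu_0$-strongly monotone and $\beta_0$-cocoercive operator $Q$, as in [4], has this form with $(\mu,\beta)=(\mu_0/2,\beta_0/2)$.

Our main result, Theorem 4, applies to any number of operators, evaluated in any order and with any step sizes. It identifies the minimax error with the value of a semidefinite program, whose primal solutions yield hard instances and whose dual solutions yield an optimal method. It has four restrictions: the order and step sizes are prescribed in advance, each operator class is defined by one quadratic inequality, the loss is a quadratic function of the error in the solution, and the evaluations are noise-free. With noise we obtain orders of convergence, not exact values.

Section 2 collects notation and three lemmas. Section 3 states and proves the main theorem. Section 4 derives rates for Problem 1, with and without noise.

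## 2. Notation, background and preliminary results.

Throughout, $\mathcal H$ is an infinite-dimensional real separable Hilbert space with orthonormal basis $(e_i)_{i\ge1}$, and $J_A=(\mathrm{Id}+A)^{-1}$. See [1] for monotone operator theory.

Real matrices act on tuples of vectors in the natural way. For $p\in\mathcal H^\ell$, $\phi\in\mathbb R^\ell$ and $y\in\mathcal H$, we write $\phi^\top p=\sum_i\phi_ip_i$ and $\phi\otimes y=(\phi_iy)_{i\le\ell}$. The Gram matrix of $p$ is $\Gamma(p)$. For a symmetric matrix $S$, we set

$$[p]_S=\operatorname{tr}(S\,\Gamma(p))=\sum_{i,j}S_{ij}\langle p_i\mid p_j\rangle .$$

We identify symmetric matrices with quadratic forms and denote the pseudoinverse by $S^\dagger$. For $S\succeq0$ and $\lambda>0$, we have $S\succeq\lambda\psi\psi^\top$ if and only if $\psi\in\operatorname{ran}S$ and $\lambda\psi^\top S^\dagger\psi\le1$.

**Lemma 1** (Kirszbraun–Valentine [16]). *A nonexpansive map from a subset of a Hilbert space into another Hilbert space has a nonexpansive extension to the whole space.*

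Let $K$ be a symmetric $2\times2$ matrix with $\det K<0$. A set $G\subset\mathcal H^2$ is *$K$-monotone* if $[g-g']_K\ge0$ for all $g,g'\in G$. A *port* of $K$ is a pair $(f,h)$ of vectors in $\mathbb R^2$ such that $K$ is a positive multiple of $ff^\top-hh^\top$.

**Lemma 2.** *Let $(f,h)$ be a port of $K$. Then $G$ is $K$-monotone if and only if $f^\top g\mapsto h^\top g$ $(g\in G)$ is a well-defined nonexpansive map. It is maximal if and only if this map is defined on all of $\mathcal H$. Every $K$-monotone set has a maximal extension.*

*Proof.* The vectors $f$ and $h$ are linearly independent, and $[g]_K$ is a positive multiple of $\|f^\top g\|^2-\|h^\top g\|^2$. Apply Lemma 1. ∎

Evaluating this map at a point is a *call* of $G$. The usual evaluations are calls, as the following table shows for $g=(x,v)$ and $\gamma>0$.

| class | form $K$ | evaluation | $f^\top g$ | $h^\top g$ |
|---|---|---|---|---|
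| $\mu$-strongly monotone, $\mu\ge0$ | $xv-\mu x^2$ | resolvent | $x+\gamma v$ | $(1+2\gamma\mu)x-\gamma v$ |
| $\beta$-cocoercive | $xv-\beta v^2$ | forward | $x$ | $x-2\beta v$ |
| $\beta$-cocoercive | $xv-\beta v^2$ | resolvent | $x+\gamma v$ | $x-(2\beta+\gamma)v$ |
| $L$-Lipschitz | $L^2x^2-v^2$ | forward | $x$ | $v/L$ |

**Lemma 3.** *Let $\lambda\ge0$, $S\succeq\lambda\phi\phi^\top$ and $S_+=S-\lambda\phi\phi^\top+\lambda\psi\psi^\top$. If $e\in\mathcal H^\ell$ and $y\in\mathcal H$ satisfy $\|y-\psi^\top e\|\le\|\phi^\top e\|$, then*

$$[\,e-\lambda(S_+^\dagger\psi)\otimes y\,]_{S_+}\le[e]_S .$$

*Proof.* We may assume $\lambda>0$. Since $S_+\succeq\lambda\psi\psi^\top$, we have $S_+S_+^\dagger\psi=\psi$ and $\lambda\psi^\top S_+^\dagger\psi\le1$. The left-hand side is therefore at most

$$[e]_{S_+}-2\lambda\langle\psi^\top e\mid y\rangle+\lambda\|y\|^2=[e]_S-\lambda\|\phi^\top e\|^2+\lambda\|y-\psi^\top e\|^2\le [e]_S.\qquad∎$$

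## 3. The exact minimax error.

We first describe the general problem and the method, and then show that no method does better.

### 3.1. Least-squares splitting.

**Problem 2.** For $1\le j\le m$, let $K_j$ be a symmetric $2\times2$ matrix with $\det K_j<0$, and let $L_j\in\mathbb R^{2\times\ell}$. Let $P_1,\dots,P_r$ and $W$ be positive semidefinite $\ell\times\ell$ matrices. An *instance* consists of maximal $K_j$-monotone sets $G_j$ and a point $p^*\in\mathcal H^\ell$ such that

$$L_jp^*\in G_j\quad(1\le j\le m),\qquad [p^*]_{P_i}\le1\quad(1\le i\le r).$$

The matrices are known and the instance is not. The loss of an estimate $\hat p$ is $[\hat p-p^*]_W$.

The inclusion $0\in\sum_{j\le m}A_jx$ corresponds to $p=(x,u_1,\dots,u_{m-1})$, with $L_jp=(x,u_j)$ for $j<m$ and $L_mp=(x,-\sum_ju_j)$. The matrices $P_i$ bound the distance of the primal and dual solutions from a starting point, which we translate to $0$.

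A *schedule* specifies, for $1\le k\le N$, an index $j_k$ and a port $(f_k,h_k)$ of $K_{j_k}$. Let $T_k$ be the map that Lemma 2 associates with $G_{j_k}$ and this port. Set

$$\phi_k=L_{j_k}^\top f_k,\qquad\psi_k=L_{j_k}^\top h_k,\qquad\text{so that}\qquad T_k(\phi_k^\top p^*)=\psi_k^\top p^* .$$

At step $k$, an algorithm chooses $z_k\in\mathcal H$ and receives $T_kz_k$. After $N$ steps it returns $\hat p$. Its choices are arbitrary measurable functions of a random seed and the earlier replies. In particular, we impose no linear span or memory condition. The *minimax error* of the schedule is

$$\mathsf E=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbf E\,[\hat p-p^*]_W .$$

Given $S_0\succeq0$, we call multipliers $\lambda_1,\dots,\lambda_N\ge0$ *admissible* if, for every $k$,

$$S_{k-1}\succeq\lambda_k\phi_k\phi_k^\top,\qquad\text{where}\qquad S_k=S_{k-1}-\lambda_k\phi_k\phi_k^\top+\lambda_k\psi_k\psi_k^\top . \tag{1}$$

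Thus a call exchanges a multiple of $\phi_k\phi_k^\top$ contained in $S_{k-1}$ for the same multiple of $\psi_k\psi_k^\top$.

---
**Algorithm 1** Least-squares splitting

$p_0=0$
**for** $k=1,\dots,N$ **do**
  $y_k=T_k(\phi_k^\top p_{k-1})$
  $p_k=p_{k-1}+\lambda_k(S_k^\dagger\psi_k)\otimes(y_k-\psi_k^\top p_{k-1})$
**end for**

---

Consider the following semidefinite programs, the first in symmetric $\ell\times\ell$ matrices and the second in scalars:

$$\begin{aligned}\text{maximize }\ &\operatorname{tr}(W\Gamma_N)\\ \text{subject to }\ &\Gamma_0\succeq\Gamma_1\succeq\dots\succeq\Gamma_N\succeq0,\qquad\operatorname{tr}(P_i\Gamma_0)\le1\quad(1\le i\le r),\\ &\psi_k^\top\Gamma_k\psi_k\le\phi_k^\top\Gamma_{k-1}\phi_k\quad(1\le k\le N);\end{aligned}\tag{2}$$

$$\begin{aligned}\text{minimize }\ &\textstyle\sum_i\theta_i\\ \text{subject to }\ &\theta_i\ge0,\quad S_0=\textstyle\sum_i\theta_iP_i,\quad(\lambda_k)\text{ admissible},\quad S_N\succeq W .\end{aligned}\tag{3}$$

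### 3.2. Optimality.

**Theorem 4.** *Consider Problem 2 and a schedule with $\phi_k\ne0$ for every $k$. Then the following hold.*

(i) *For every $S_0\succeq0$ and all admissible multipliers, Algorithm 1 satisfies $[p_N-p^*]_{S_N}\le[p^*]_{S_0}$.*

(ii) *The minimax error $\mathsf E$ equals the common value of (2) and (3), which may be $+\infty$.*

(iii) *If $\mathsf E<+\infty$, then (3) has a solution. Algorithm 1, run with this solution, has loss at most $\mathsf E$ on every instance.*

*Proof.* (i): Set $e=p^*-p_{k-1}$ and $y=y_k-\psi_k^\top p_{k-1}$. Since $T_k$ is nonexpansive,

$$\|y-\psi_k^\top e\|=\|T_k(\phi_k^\top p_{k-1})-T_k(\phi_k^\top p^*)\|\le\|\phi_k^\top e\| .$$

Lemma 3 gives $[p_k-p^*]_{S_k}\le[p_{k-1}-p^*]_{S_{k-1}}$.

(ii) and (iii): We proceed in four steps.

*Step 1: duality.* In (2), attach multipliers $\theta_i$ and $\lambda_k$ to the scalar constraints, $Y_k\succeq0$ to $\Gamma_{k-1}\succeq\Gamma_k$, and $Y_{N+1}\succeq0$ to $\Gamma_N\succeq0$. The Lagrangian is bounded above exactly when

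$$Y_k=S_{k-1}-\lambda_k\phi_k\phi_k^\top\quad(k\le N),\qquad Y_{N+1}=S_N-W,\qquad S_0=\textstyle\sum_i\theta_iP_i,$$

and it then equals $\sum_i\theta_i$. Hence (3) is the dual of (2). Because $\phi_k\neq0$, the matrices $\Gamma_k=\tau^{k+1}I$ are strictly feasible for small $\tau>0$. So the two values coincide, and (3) has a solution when they are finite [17]. By (i), such a solution gives

$$[p_N-p^*]_W\le[p_N-p^*]_{S_N}\le[p^*]_{S_0}\le\textstyle\sum_i\theta_i .$$

Strictly feasible points are dense in the feasible set of (2). It therefore remains to prove $\mathsf E\ge\operatorname{tr}(W\Gamma_N)$ for every strictly feasible $(\Gamma_k)$.

*Step 2: an invariant.* Fix such a point, an algorithm and $\delta\in\,]0,1/(N+1)[$. Rescale the ports so that $K_{j_k}=f_kf_k^\top-h_kh_k^\top$; this changes neither $\mathsf E$ nor (2). Choose $\varepsilon>0$ with

$$\phi_k^\top\Gamma_{k-1}\phi_k-\psi_k^\top\Gamma_k\psi_k\ge\varepsilon\qquad(1\le k\le N).$$

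Set $\eta=\varepsilon/(2N+2)$, $\varepsilon_k=\varepsilon-2k\eta$, $\Gamma_{N+1}=0$ and $D_k=\Gamma_{k-1}-\Gamma_k\succeq0$.

We answer the queries of all seeds $\omega$ simultaneously. By induction we construct deterministic points $\bar p_k\in\mathcal H^\ell$, decreasing events $\Omega_k$ with $\mathsf P(\Omega_k)\ge1-k\delta$, and random points $g_k\in\mathcal H^2$. The $k$th query will be $f_k^\top g_k$ and its reply will be $h_k^\top g_k$. Define

$$\mathsf m_{j,k}(g)=[g-L_j\bar p_k]_{K_j}+\operatorname{tr}(L_j^\top K_jL_j\Gamma_k),\qquad G_j^k=\{g_l(\omega)\mid l\le k,\ j_l=j,\ \omega\in\Omega_k\}.$$

We maintain the invariant

$$\text{for every } j,\quad G_j^k\text{ is }K_j\text{-monotone and }\ \mathsf m_{j,k}\ge\varepsilon_k\text{ on }G_j^k. \tag{4}$$

It holds for $k=0$, with $\bar p_0=0$ and $\Omega_0$ the whole sample space.

*Step 3: the induction.* Let $1\le k\le N$ and suppose that (4) holds at $k-1$. The earlier replies determine the random query $z_k$. Write $j,f,h,\phi,\psi$ for $j_k,f_k,h_k,\phi_k,\psi_k$.

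Let $v^{(i)}\in\mathcal H^\ell$ have Gram matrix $D_k$ and components in the span of $e_{i+1},\dots,e_{i+\ell}$. Then $v^{(i)}\rightharpoonup0$. Hence, for any tuple $p$ and matrices $L,S$ of matching sizes,

$$[p-Lv^{(i)}]_S\to[p]_S+\operatorname{tr}(L^\top SLD_k)\qquad(i\to\infty). \tag{5}$$

Pointwise convergence in $\omega$ implies convergence in probability. We can therefore choose $v_k=v^{(i)}$, with components orthogonal to those of $v_1,\dots,v_{k-1}$, and an event $\Omega_k\subset\Omega_{k-1}$ with $\mathsf P(\Omega_k)\ge1-k\delta$, so that $\bar p_k=\bar p_{k-1}+v_k$ satisfies the following on $\Omega_k$, for all $l<k$:

$$\mathsf m_{j_l,k}(g_l)\ge\mathsf m_{j_l,k-1}(g_l)-\eta, \tag{6}$$

$$\|h^\top g_l-\psi^\top\bar p_k\|^2\le\|h^\top g_l-\psi^\top\bar p_{k-1}\|^2+\psi^\top D_k\psi+\eta, \tag{7}$$

$$\|z_k-\phi^\top\bar p_k\|^2\ge\|z_k-\phi^\top\bar p_{k-1}\|^2+\phi^\top D_k\phi-\eta. \tag{8}$$

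Define $\rho>0$ by

$$\rho^2=\phi^\top\Gamma_{k-1}\phi-\psi^\top\Gamma_k\psi-\varepsilon_{k-1}+\eta ,$$

and let $G=\{g_l(\omega)\mid l<k,\ j_l=j,\ \omega\in\Omega_k\}$. For $g\in G$, the invariant at $k-1$ reads

$$\|h^\top g-\psi^\top\bar p_{k-1}\|^2\le\|f^\top g-\phi^\top\bar p_{k-1}\|^2+\phi^\top\Gamma_{k-1}\phi-\psi^\top\Gamma_{k-1}\psi-\varepsilon_{k-1}.$$

Together with (7), this gives

$$\|h^\top g-\psi^\top\bar p_k\|^2\le\|f^\top g-\phi^\top\bar p_{k-1}\|^2+\rho^2 .$$

Since $G$ is also $K_j$-monotone, the assignment

$$(f^\top g,0)\mapsto h^\top g\quad(g\in G),\qquad\quad(\phi^\top\bar p_{k-1},\rho)\mapsto\psi^\top\bar p_k$$

is a nonexpansive map from a subset of $\mathcal H\oplus\mathbb R$ into $\mathcal H$. Extend it by Lemma 1 to a map $\widetilde T$. For every seed, define $g_k$ by $f^\top g_k=z_k$ and $h^\top g_k=\widetilde T(z_k,0)$. This is measurable because $\widetilde T$ is continuous.

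The map $\widetilde T(\cdot,0)$ is nonexpansive, so $G_j^k$ is $K_j$-monotone by Lemma 2. Moreover,

$$\|h^\top g_k-\psi^\top\bar p_k\|^2\le\|z_k-\phi^\top\bar p_{k-1}\|^2+\rho^2 .$$

Using (8), we obtain on $\Omega_k$

$$\mathsf m_{j,k}(g_k)\ge\phi^\top D_k\phi-\eta-\rho^2+\phi^\top\Gamma_k\phi-\psi^\top\Gamma_k\psi=\varepsilon_{k-1}-2\eta=\varepsilon_k .$$

The earlier points satisfy the required bound by (6), and the sets of the other operators can only shrink. Thus (4) holds at $k$.

*Step 4: the instance.* Let $\hat p$ be the output after these $N$ replies. Apply (5) once more, with $D_{N+1}=\Gamma_N$. We obtain $v_{N+1}$, again orthogonal to the earlier increments, and $\Omega_{N+1}\subset\Omega_N$ with $\mathsf P(\Omega_{N+1})\ge1-(N+1)\delta$, such that $p^*=\bar p_N+v_{N+1}$ satisfies, on $\Omega_{N+1}$,

$$[g_l-L_{j_l}p^*]_{K_{j_l}}\ge\varepsilon_N-\eta>0\quad(l\le N),\qquad[\hat p-p^*]_W\ge\operatorname{tr}(W\Gamma_N)-\delta .$$

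For each $j$, the set $\{g_l(\omega)\mid j_l=j,\ \omega\in\Omega_{N+1}\}\cup\{L_jp^*\}$ is therefore $K_j$-monotone. Let $G_j$ be a maximal extension. By orthogonality, $\Gamma(p^*)=\sum_kD_k=\Gamma_0$. So $(G_1,\dots,G_m,p^*)$ is an instance, and it does not depend on the seed.

Run the algorithm on this instance. For $\omega\in\Omega_{N+1}$, induction on $k$ shows that it makes the queries and receives the replies constructed above. Hence its expected loss is at least $(1-(N+1)\delta)(\operatorname{tr}(W\Gamma_N)-\delta)$. Let $\delta\downarrow0$. ∎

The same iteration tolerates noise.

**Corollary 5.** *Suppose that Algorithm 1 receives $y_k+\zeta_k$ in place of $y_k$, where $\zeta_k$ has zero mean conditionally on the past and $\mathbf E\|\zeta_k\|^2\le s_k^2$. Then, for all admissible multipliers,*

$$\mathbf E\,[p_N-p^*]_{S_N}\le[p^*]_{S_0}+\sum_{k=1}^N\lambda_k^2s_k^2\,\psi_k^\top S_k^\dagger\psi_k .$$

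*Proof.* The noise adds $\lambda_k(S_k^\dagger\psi_k)\otimes\zeta_k$ to an update that is measurable with respect to the past. The cross term has zero expectation, and Lemma 3 bounds the noise-free update. ∎

*Remark 6.* We record some consequences and the relation to earlier work.

(i) Algorithm 1 is deterministic and stores only $\ell$ vectors between calls. So randomization and additional memory do not reduce the minimax error. Nor does applying each call to a fixed finite number of points at once, since in Step 3 the same map $\widetilde T$ can answer all of them.

(ii) The upper bound compares each reply only with the solution. The inequalities between different replies thus give no worst-case advantage in Problem 2. The theorem makes no such claim for subdifferentials, or for operators that are simultaneously monotone and Lipschitz.

(iii) Hiding the solution in unexplored directions is the resisting-oracle idea of [12]. Interpolation by Lemma 1 is used in [14] to analyze fixed methods. Semidefinite duality is used to design optimal methods for convex minimization in [10]. The update in Algorithm 1 is a form of set-membership filtering [15], related to geometric descent [3]. The new ingredients are the program (2) and the extension argument in Step 3, which shows that it is exact.

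## 4. Convergence rates.

We now apply Theorem 4 to Problem 1. Take $p=(x,u,q)$ with $p^*=(x^*,u^*,Cx^*)$, and

$$P_1=x^2/R^2,\qquad P_2=u^2/\Delta^2,\qquad W=x^2 .$$

Evaluating $Q$ is equivalent to evaluating $C$. We write $\lambda=w/(4\gamma)$ for a resolvent call and $\lambda=w/(4\beta)$ for a forward call, and call $w$ the *weight*. The three calls act as follows.

| call | $\phi^\top p$ | $\psi^\top p$ | change of $S$ |
|---|---|---|---|
| $J_{\gamma B}$ | $x+\gamma u$ | $x-\gamma u$ | $-w\,xu$ |
| $Q$ | $x$ | $x-2\beta q$ | $w(\beta q^2-xq)$ |
| $J_{\gamma A}$ | $(1-\gamma\mu)x-\gamma u-\gamma q$ | $(1+\gamma\mu)x+\gamma u+\gamma q$ | $w(\mu x^2+xu+xq)$ |

A *cycle* with step size $\gamma$ consists of these calls in this order, as in [4, 8]. Let $\mathsf E(\gamma_1,\dots,\gamma_n)$ be the minimax value of $\mathbf E\|\hat x-x^*\|^2$ after $n$ cycles with the indicated step sizes. It is at most $R^2$.

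**Lemma 7.** *Consider any schedule for Problem 1 with $n$ calls of $A$, having step sizes $\gamma_1,\dots,\gamma_n>0$, and any calls of $B$ and $Q$. Let $\mathsf E$ be its minimax error. There are $b\ge0$ and $0\le a_0\le\dots\le a_n$, with $a_0R^2+b\Delta^2=1$ and $\mathsf E\ge1/a_n$, such that*

(i) $a_k\le a_{k-1}+4\mu b/\gamma_k$;

(ii) $a_k\le(1+16\mu\gamma_k)a_{k-1}$ *if* $\mu\gamma_k\le1/2$;

(iii) $\sqrt{a_k}\le\sqrt{a_{k-1}}+2\mu\sqrt b$.

*The same holds if it is known that $Q=\mu\,\mathrm{Id}$.*

*Proof.* Take a solution of (3). Its value $\mathsf E$ is positive, since $S_0=0$ forces $S_N=0$. Divide all its variables by $\mathsf E$. By the table, the coefficient $b$ of $u^2$ never changes. The coefficient of $x^2$ changes only at calls of $A$, where it grows by $\mu w$. Let $a_k$ be its value after the $k$th such call. Then $a_0R^2+b\Delta^2=1$ and $a_n\ge1/\mathsf E$.

At that call, the diagonal entries of (1) give $w\gamma_k/4\le b$ and $w(1-\gamma_k\mu)^2/(4\gamma_k)\le a_{k-1}$. This proves (i) and (ii). The coefficient of $xu$ grows by $w$, and the form is positive semidefinite before and after the call. Hence

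$$a_k-a_{k-1}=\mu w\le2\mu\sqrt b\,(\sqrt{a_{k-1}}+\sqrt{a_k}),$$

which proves (iii). If $Q=\mu\,\mathrm{Id}$, delete the coordinate $q$. ∎

**Lemma 8.** *Let $0<\gamma\le\beta$ and $S=ax^2+bu^2+dq^2$, with $a,b>0$ and $d\ge0$. If $0<w\le\min\{\gamma a/2,\,b/\gamma\}$, then a cycle with all three weights equal to $w$ is admissible and produces*

$$S_+=(a+\mu w)x^2+bu^2+(d+\beta w)q^2 .$$

*The form obtained after the forward call dominates $\frac12(ax^2+(d+\beta w)q^2)$.*

*Proof.* The formula for $S_+$ follows from the table. For the last call, (1) is equivalent to $S_+\succeq\lambda\psi\psi^\top$. Since $\gamma\mu\le1$, the three calls are admissible if

$$\frac{w}{4\gamma a}+\frac{w\gamma}{4b}\le1,\qquad\frac{w^2}{4ab}+\frac{w}{4\beta a}\le1,\qquad\frac{w}{\gamma a}+\frac{w\gamma}{4b}+\frac{w\gamma}{4(d+\beta w)}\le1. \tag{9}$$

The left-hand sides are at most $\frac18+\frac14$, $\frac18+\frac18$ and $\frac12+\frac14+\frac14$.

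After the forward call the form is $S-wxu-wxq+\beta wq^2$. The last claim follows from $bu^2-wxu\ge-ax^2/8$ and $wxq\le ax^2/4+\beta wq^2/2$. ∎

These lemmas describe the effect of an arbitrary step-size sequence through one scalar recursion.

**Theorem 9.** *Let $\gamma_1,\dots,\gamma_n\in\,]0,\beta]$. For $c>0$, define $I_0(c)=R^{-2}$ and*

$$I_k(c)=I_{k-1}(c)+c\mu\min\Big\{\gamma_kI_{k-1}(c),\ \frac1{\gamma_k\Delta^2}\Big\}.$$

*Then*

$$\frac1{I_n(16)}\le\mathsf E(\gamma_1,\dots,\gamma_n)\le\frac2{I_n(1/2)} .$$

*Proof.* The recursion is increasing in $I_{k-1}$. So Lemma 7(i) and (ii) give $a_k\le I_k(16)$, which proves the lower bound.

For the upper bound, take $S_0=x^2/R^2+u^2/\Delta^2$. In cycle $k$, apply Lemma 8 with $w=\frac12\min\{\gamma_kI_{k-1}(1/2),1/(\gamma_k\Delta^2)\}$. The final form dominates $I_n(1/2)x^2$, and $[p^*]_{S_0}\le2$. Apply Theorem 4(i). ∎

For the best step sizes and for a fixed step size, the constants can be found exactly.

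**Corollary 10.** *The following hold.*

(i) $\displaystyle\lim_{n\to\infty}n^2\inf_{\gamma_1,\dots,\gamma_n>0}\mathsf E(\gamma_1,\dots,\gamma_n)=\frac{\Delta^2}{4\mu^2}$.

(ii) *For every $\gamma>0$, we have $\mathsf E(\gamma,\dots,\gamma)\ge(R^{-2}+4\mu n/(\gamma\Delta^2))^{-1}$. If $\gamma\le\beta$, then* $\displaystyle\lim_{n\to\infty}n\,\mathsf E(\gamma,\dots,\gamma)=\frac{\gamma\Delta^2}{4\mu}$.

(iii) *If it is known that $Q=\mu\,\mathrm{Id}$, the least minimax error over all schedules with $n\ge1$ calls of $A$ is exactly $(R^{-2}+4\mu^2n^2\Delta^{-2})^{-1}$. It is attained with $n+1$ calls of $B$.*

*Proof.* Lemma 7(iii) and the Cauchy–Schwarz inequality give

$$a_n\le(\sqrt{a_0}+2\mu n\sqrt b)^2\le R^{-2}+4\mu^2n^2\Delta^{-2}.$$

This proves the lower bounds in (i) and (iii). The lower bound in (ii) follows from Lemma 7(i).

For the upper bounds in (i) and (ii), fix $\vartheta\in\,]0,1[$ and $b=\Delta^{-2}$. Take $S_0=(1-\vartheta)x^2/R^2+bu^2$, so that $[p^*]_{S_0}\le2-\vartheta$. By Lemma 8, a number of cycles independent of $n$, with any fixed step size at most $\beta$, makes $a$ and $d$ as large as we wish.

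(ii): Once $a$ and $d$ are large, the weight $w=4\vartheta b/\gamma$ satisfies (9) in every later cycle. The coefficient of $x^2$ after $n$ cycles is then asymptotic to $4\vartheta\mu bn/\gamma$. Apply Theorem 4(i) and let $\vartheta\uparrow1$.

(i): After the initial cycles, we maintain a form

$$S=X^2+U^2+Y^2+2\chi XU,\qquad X=\sqrt a\,x,\quad U=\sqrt b\,u,\quad Y=\sqrt d\,q,\quad 0\le\chi\le\vartheta .$$

Take $\gamma=\sqrt{b/a}$. Let $\chi'=\vartheta$, except in the last cycle, where $\chi'=0$. Give $B$ the weight $2(\chi+\vartheta)\sqrt{ab}$, and give $Q$ and $A$ the weight $w=2(\vartheta+\chi')\sqrt{ab}$. Note that

$$X^2+U^2+2\chi XU=\tfrac{1+\chi}2(X+U)^2+\tfrac{1-\chi}2(X-U)^2. \tag{10}$$

The call of $B$ removes $\frac{\chi+\vartheta}2(X+U)^2$, so it is admissible by (10). It changes the cross term to $-2\vartheta XU$. The call of $Q$ removes at most $(\gamma/\beta)X^2$, so it is admissible once $\gamma/\beta\le1-\vartheta^2$.

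The form after the cycle is $S_+=X^2+U^2+Y^2+2\chi'XU+\mu wx^2+\beta wq^2$. The call of $A$ is admissible if

$$S_+\succeq\tfrac{\vartheta+\chi'}2\big((1+\gamma\mu)X+U+\sqrt{b/d}\,Y\big)^2 .$$

By (10), $S_+-\frac{\vartheta+\chi'}2(X+U)^2\succeq(1-\vartheta)(X^2+U^2)+Y^2$. So the condition holds once $a$ and $d$ are large. The form $S_+$ is again of the required type.

Each of these cycles except the last replaces $a$ by $a+4\vartheta\mu\sqrt{ab}$. The final form is therefore diagonal, with $a$ asymptotic to $4\vartheta^2\mu^2bn^2$. Apply Theorem 4(i) and let $\vartheta\uparrow1$.

(iii): Set $\rho_k=\rho_0+2\mu k$, with $\rho_0=\Delta^2/(2\mu nR^2)$. A call of $B$ with $\gamma=1/\rho_k$ exchanges $(\rho_kx+u)^2$ for $(\rho_kx-u)^2$. A call of $A$ with $\gamma=1/(\rho_{k-1}+\mu)$ exchanges $(\rho_{k-1}x-u)^2$ for $(\rho_kx+u)^2$. Start from

$$S_0=\rho_0^2x^2+u^2=\tfrac12(\rho_0x+u)^2+\tfrac12(\rho_0x-u)^2 .$$

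The first call of $B$ produces $(\rho_0x-u)^2$. Alternate full exchanges, and exchange only one half at the last call of $B$. The final form is $\rho_n^2x^2+u^2$. The error is thus at most $(\rho_0^2R^2+\Delta^2)/\rho_n^2$, which is the stated value. ∎

A fixed step size therefore cannot be accelerated by any algorithm. Very few changes of the step size, however, restore the rate $1/n^2$. Write $\log^{(s)}$ for the $s$-fold iterated logarithm, and $\log^*n$ for the least $s$ with $\log^{(s)}n\le1$.

**Corollary 11.** *Let $\mathsf E_{n,s}$ be the infimum of $\mathsf E(\gamma_1,\dots,\gamma_n)$ over positive sequences that take at most $s$ values. There is $n_0$, depending only on $(\mu,\beta,R,\Delta)$, such that for all $n\ge n_0$ and $s\ge1$ with $\log^{(s)}n\ge1$,*

$$\frac1{129}\,\frac{\Delta^2\log^{(s)}n}{\mu^2n^2}\le\mathsf E_{n,s}\le1800\,\frac{\Delta^2\log^{(s)}n}{\mu^2n^2}.$$

*Hence the error $O(1/n^2)$ requires at least $\log^*n-O(1)$ distinct step sizes, and $\log^*n$ suffice.*

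*Proof.* Set $l_0=n$, $l_r=\log^{(r)}n$ and $g_k=\mu\gamma_k$.

*Lower bound.* Put $\tau_k=\Delta^2a_k/\mu^2$, with $a_k$ as in Lemma 7. Then $\tau_0\le\Delta^2/(\mu R)^2$ and $\tau_k\le\tau_{k-1}+4/g_k$. If $g_k\le1/2$, we also have $\tau_k\le e^{16g_k}\tau_{k-1}$.

Let $t_0=+\infty$, $t_{s+1}=0$, and $t_r=l_r/(32n)$ for $1\le r\le s$. One of the $s+1$ intervals $[t_{r+1},t_r[$ contains no $g_k$. Fix such an $r\in\{0,\dots,s\}$.

- The steps with $g_k\ge t_r$, which are absent if $r=0$, add at most $128n^2/l_r$ in total.
- The steps with $g_k<t_{r+1}$, which are absent if $r=s$, multiply by at most $e^{l_{r+1}/2}=\sqrt{l_r}$ in total.

Since $\sqrt{l_r}\ge l_{r+1}\ge l_s$ for $r<s$, in every case

$$\tau_n\le\tau_0\sqrt n+128n^2/l_s\le129n^2/l_s$$

for large $n$.

*Upper bound.* Now put $\tau_k=\Delta^2I_k(1/2)/\mu^2$, so that

$$\tau_k=\tau_{k-1}+\tfrac12\min\{g_k\tau_{k-1},1/g_k\}.$$

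Use $s$ phases. Phase $r$ has $2m_r$ cycles with $\mu\gamma=\bar g_r$, where

$$m_r=\lfloor2^{r-s-2}n\rfloor,\qquad\bar g_r=18\,l_r/m_r .$$

These take at most $n$ cycles, and any remaining cycles repeat the last step size. From $l_r\ge2l_{r+1}$ we get $2^{s-1}\le\log n$, and hence $m_r\ge\lfloor n/(4\log n)\rfloor$. So for large $n$ all step sizes are at most $\beta$, and $m_{r+1}\le3m_r$.

We have $(1+\bar g_r/2)^{m_r}\ge e^{\bar g_rm_r/3}=l_{r-1}^6$. Suppose that phase $r$ starts with $\tau\,l_{r-1}^6\ge\bar g_r^{-2}$. Then $\tau\ge\bar g_r^{-2}$ after its first half, and at its end

$$\tau\ge\frac{m_r}{2\bar g_r}=\frac{m_r^2}{36\,l_r}.$$

The starting condition holds for $r=1$ when $n$ is large. It passes from $r$ to $r+1\le s$, because $m_r^2/36\ge m_{r+1}^2/324\ge\bar g_{r+1}^{-2}$. Finally $m_s\ge n/5$ for large $n$, so $\tau_n\ge n^2/(900\,l_s)$. Apply Theorem 9. ∎

We finish with the stochastic setting of [4]. The forward call in cycle $k$ now returns $Qz+\xi_k$, where $\xi_k$ has zero mean conditionally on the past and $\mathbf E\|\xi_k\|^2\le\sigma_k^2$, with $\sigma_k>0$. Let $\mathsf E_n^\sigma$ be the minimax error after $n$ cycles, the supremum being taken also over such noise.

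**Theorem 12.** *Let $\gamma_1,\dots,\gamma_n\in\,]0,\beta]$ and set $a_0=\max_{k\le n}\{2k/\gamma_k-\mu k(k-1)/2\}$. Then the following hold.*

(i) $\displaystyle\mathsf E_n^\sigma\le\frac2{\mu n^2}\Big(a_0R^2+\Delta^2\max_{k\le n}k\gamma_k+\frac6\mu\sum_{k\le n}\sigma_k^2\Big)$, *and Algorithm 1 achieves this bound.*

(ii) $\displaystyle\mathsf E_n^\sigma\ge\max\Big\{\Big(\frac1{R^2}+\frac{4\mu}{\Delta^2}\sum_{k\le n}\frac1{\gamma_k}\Big)^{-1},\ \Big(\frac{\pi^2}{R^2}+\mu^2\sum_{k\le n}\frac1{\sigma_k^2}\Big)^{-1}\Big\}$.

(iii) *If $\gamma_k=\gamma k^{-\alpha}$ with $\gamma\le\beta$ and $0\le\alpha<1$, and $\sigma_k^2=\sigma^2k^{t-1}$ with $0<t<2$, then $\mathsf E_n^\sigma$ is of exact order $n^{-1-\alpha}+n^{t-2}$.*

*Proof.* (i): Take $b=\max_{k\le n}k\gamma_k$ and $S_0=a_0x^2+bu^2$, and use the weight $w=k$ in cycle $k$. Before that cycle, $a=a_0+\mu k(k-1)/2\ge2k/\gamma_k$, so Lemma 8 applies. Since $a_0\ge2/\gamma_1\ge\mu$, we also have $a\ge\mu k^2/4$. After the forward call, the coefficient of $q^2$ is $\beta k(k+1)/2\ge\beta k^2/2$.

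That call has $\lambda=k/(4\beta)$ and noise $\zeta=-2\beta\xi_k$. By the last claim of Lemma 8, its contribution in Corollary 5 is at most

$$\frac{k^2\sigma_k^2}{4}\cdot2\Big(\frac4{\mu k^2}+\frac{8\beta}{k^2}\Big)\le\frac{6\sigma_k^2}\mu .$$

The final form dominates $\mu n^2x^2/2$, which proves (i).

(ii): The first bound follows from Lemma 7(i) by taking zero noise. For the second, take $A=B=0$ and $Qx=\mu(x-\theta e_1)$ with $|\theta|\le R$, and let $\xi_k$ be independent centered Gaussian multiples of $e_1$ with variances $\sigma_k^2$. Then $x^*=\theta e_1$, and the replies amount to independent observations of $\theta$ with variances $\sigma_k^2/\mu^2$. By the van Trees inequality [11], the Bayes risk is at least the inverse of the sum of the Fisher informations of the data and the prior. The prior density $R^{-1}\cos^2(\pi\theta/(2R))$ on $[-R,R]$ has information $\pi^2/R^2$.

(iii): Here $a_0$ is bounded independently of $n$, and $\max_{k\le n}k\gamma_k=\gamma n^{1-\alpha}$. The sums of $\sigma_k^2$, $\gamma_k^{-1}$ and $\sigma_k^{-2}$ have orders $n^t$, $n^{1+\alpha}$ and $n^{2-t}$. Apply (i) and (ii). ∎

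*Remark 13.* We compare these rates with the literature.

(i) For the variances in Theorem 12(iii), the rate $n^{t-2}$ of [4, Theorem 11] is optimal. It can be attained with a fixed step size $\gamma\le\beta$ if and only if $t\ge1$. The case $t=1$ is that of non-vanishing noise, which the fixed-step theorem of [4] excludes. The fixed-step method of [7] allows such noise, but its limit need not solve the inclusion. Our multipliers depend on $\mu$, $\beta$ and the horizon $n$.

(ii) For two operators, the leading constant in Corollary 10(iii) and a method achieving it are due to [6]. Corollary 10 gives the exact value for every $n$ over all randomized algorithms, and the sharp constant for three operators.

(iii) The fixed-step barrier is a feature of general monotone operators. Suppose that $Q=\mu\,\mathrm{Id}$ and $\gamma=1/\mu$. If $A$ and $B$ are subdifferentials, the method of [2] has squared error $O(1/n^2)$ with this one step size. For maximally monotone $A$ and $B$, Lemma 7(i) shows that no algorithm does better than order $1/n$.

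## REFERENCES

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[2] A. Beck and M. Teboulle, A fast dual proximal gradient algorithm for convex minimization and applications, *Oper. Res. Lett.*, vol. 42, pp. 1–6, 2014.

[3] S. Bubeck, Y. T. Lee and M. Singh, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187, 2015.

[4] V. Cevher, B. C. Vũ and A. Yurtsever, Stochastic forward-Douglas-Rachford splitting for monotone inclusions, preprint, 2016.

[5] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision*, vol. 40, pp. 120–145, 2011.

[6] G. M. Chari, U. Jang, E. K. Ryu and B. Açıkmeşe, Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions, preprint, 2026.

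[7] D. Cortild, C. Cartis and J. Peypouquet, Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance, arXiv:2604.22581, 2026.

[8] D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, *Set-Valued Var. Anal.*, vol. 25, pp. 829–858, 2017.

[9] Y. Drori, The exact information-based complexity of smooth convex minimization, *J. Complexity*, vol. 39, pp. 1–16, 2017.

[10] Y. Drori and A. B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, *Math. Program.*, vol. 184, pp. 183–220, 2020.

[11] R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli*, vol. 1, pp. 59–79, 1995.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proceedings of the 39th International Conference on Machine Learning*, 2022.

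[14] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, Operator splitting performance estimation: tight contraction factors and optimal parameter selection, *SIAM J. Optim.*, vol. 30, pp. 2251–2271, 2020.

[15] F. C. Schweppe, Recursive state estimation: unknown but bounded errors and system inputs, *IEEE Trans. Automat. Control*, vol. 13, pp. 22–28, 1968.

[16] F. A. Valentine, A Lipschitz condition preserving extension for a vector function, *Amer. J. Math.*, vol. 67, pp. 83–93, 1945.

[17] L. Vandenberghe and S. Boyd, Semidefinite programming, *SIAM Rev.*, vol. 38, pp. 49–95, 1996.

[18] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, *Advances in Neural Information Processing Systems*, 2016.

[19] A. Yurtsever, B. C. Vũ and V. Cevher, Stochastic three-composite convex minimization, *Advances in Neural Information Processing Systems*, 2016.
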